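# Power-Mean Aggregation Can Be $p$ Times Faster or $p$ Times Slower: A Cross-Ratio Law for Non-Linear Consensus over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-linear aggregation has been proposed as a way to bring local models into agreement faster in distributed machine learning. We determine, up to absolute constants, the worst-case consensus time of every rule that averages in a one-dimensional mirror space. For $m$ devices using Metropolis weights on a network that is connected over blocks of $B$ rounds, agreement to within $\varepsilon$ takes $\Theta(Bm+Bm^2\log(1+1/\sigma))$ rounds. Here $\sigma$ is an explicit logarithmic cross-ratio of the mirror map at scale $\varepsilon$. At fixed tolerance, the weighted power-$p$ mean is faster than the arithmetic mean by a factor $\Theta(\min\{p,m\})$ on nonnegative values, and slower by a factor $\Theta(p)$ on signed values. A hyperbolic-tangent mean keeps the speed-up on signed values and is optimal for its distortion. The main tool is a sharp Gaussian lower bound on every entry of a product of Metropolis matrices. It holds long before the network mixes and needs no assumption on the degrees.

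**Index Terms:** Non-Linear Aggregation, Weighted Power Mean, Time-Varying Networks, Consensus Time, Harnack Inequality

## I. Introduction

Phones, vehicles and drones that train a model without a server must keep their local copies close while their links appear and disappear. They usually do so by averaging with their neighbors. Averaging spreads information by diffusion, so a chain of $m$ devices needs about $m^2$ rounds to agree, although a message crosses it in fewer than $m$.

Du *et al.* [1] replace the average by a weighted power-$p$ mean (WPM). Their design rests on the idea that a larger $p$ keeps the local models closer together. The idea is plausible: as $p\to\infty$, the WPM of positive numbers tends to their maximum, and a maximum travels as fast as a message. However, their analysis does not establish this effect.

We therefore ask: *what property of an aggregation function determines how many rounds the devices need in order to agree?* The answer is a single cross-ratio. The table shows some consequences, each tight up to absolute constants for all $m\ge3$, $B\ge1$, $p\ge1$ and $\varepsilon\le1/2$.

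| Aggregation | Initial values | Worst-case rounds to agree within $\varepsilon$ |
|---|---|---|
| Arithmetic mean | $[0,1]$ or $[-1,1]$ | $Bm^2\log\frac1\varepsilon$ |
| Power-$p$ mean | $[0,1]$ | $Bm+Bm^2\log(1+\frac1{p\varepsilon})$ |
| Power-$p$ mean | $[-1,1]$ | $pBm^2\log\frac1\varepsilon$ |
| $\tanh(px)$ mean | $[-1,1]$ | $Bm+Bm^2\log(1+\frac1{p\varepsilon})$ |

We make three **main contributions**:

- We prove that after $t\ge CBm$ rounds, every device gives weight at least $\frac1m e^{-CBm^2/t}$ to every initial value, where $C$ is an absolute constant (Theorem 1). The exponent is optimal up to $C$.
- We prove matching upper and lower bounds on the consensus time for every continuous, strictly increasing mirror map (Theorem 2).
- We find how much sign imbalance the WPM needs in order to be fast, and we identify an optimal mirror map of given distortion (Corollaries 1–3).

Section II reviews earlier work and Section III sets up the problem. Section IV proves the two theorems, Section V applies them, and Section VI concludes.

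## II. Related Work

**Non-Linear Aggregation.** Bauso *et al.* [2] and Cortés [3] give protocols that converge to power means. Du *et al.* [1] combine the WPM with mirror descent, and Yang *et al.* [4] extend this to general mirror maps. Both bound disagreement by applying a linear mixing estimate in the mirror space. Kao and Subramanian [5] come closest to our question. On a fixed graph with positive values, they argue from the limit $p\to\infty$ that some power mean beats the arithmetic mean, and they observe an improvement with $p$ in simulations. However, these works do not determine how the consensus time depends on the aggregation function.

**Averaging with Changing Topology.** Let $\zeta$ be the smallest nonzero weight, which can equal $1/m$ in our setting. Nedić *et al.* [6] prove an $O(Bm^2\zeta^{-1}\log(1/\varepsilon))$ averaging time, and remove the factor $\zeta^{-1}$ with data-dependent weights. When every graph is connected, Charron-Bost [7] and Shimizu and Shiraga [8] obtain quadratic bounds for versions of the Metropolis rule. These mixing bounds do not control the smallest entries of a matrix product at times well below $Bm^2$. For those times, the general estimate known to us is that entries are at least $\zeta^{Bm}$ after $Bm$ rounds [9, Lemma 2]. It gives a subquadratic time for the WPM only when $p\varepsilon$ is of order $Bm\log(1/\zeta)$ or more. Theorem 1 gives the correct exponent throughout the range from linear to quadratic time.

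**Heat Kernels and Projective Metrics.** We borrow from Nash [10] and Fabes and Stroock [11] the method of tracking the mean logarithm of a kernel and then joining two halves of a time interval. Our variance recursion follows [8], [12]. Measuring the contraction of a positive matrix by cross-ratios goes back to Birkhoff [13]. Dembo *et al.* [14] prove Gaussian estimates for time-dependent conductances. However, they assume volume regularity and a Poincaré inequality, whereas our graphs have arbitrary degrees and may be disconnected in every round.

## III. Design

### A. Problem Formulation

There are $m\ge3$ devices. In round $t=0,1,\dots$ they communicate over an undirected graph with edge set $E_t$, in which device $i$ has $N_i(t)$ neighbors. We use the weights of [1], known as Metropolis weights:

$$P(t)_{ij}=\frac1{1+\max\{N_i(t),N_j(t)\}}\qquad\text{for }\{i,j\}\in E_t .$$

The other off-diagonal entries are zero, and the diagonal makes each row sum to one. Thus $P(t)$ is symmetric and doubly stochastic, and

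$$P(t)_{ii}\ge\frac1{1+N_i(t)}\ge P(t)_{ij}\qquad(j\ne i).\tag{1}$$

Aggregation acts on each model coordinate separately, so we follow one coordinate $x_i(t)$ with values in an interval $I=[x_-,x_+]$. Disagreement is measured by $\operatorname{osc}x=\max_ix_i-\min_ix_i$. The symbol $\asymp$ means equality up to absolute constant factors.

### B. Mechanism Overview

A *mirror map* is a continuous, strictly increasing function $h:I\to\mathbb R$. In each round, every device sends its value and its degree to its neighbors and then sets

$$x_i(t+1)=h^{-1}\Big(\sum_jP(t)_{ij}\,h(x_j(t))\Big).\tag{2}$$

The WPM is the case $h(x)=x^p:=\operatorname{sgn}(x)|x|^p$. Every new value lies between the smallest and largest old values, so $\operatorname{osc}x(t)$ never increases.

For $0<\varepsilon<x_+-x_-$, define

$$L_h(x)=\log\frac{h(x)-h(x_-)}{h(x_+)-h(x)},\qquad
\sigma_h(\varepsilon)=\min_{x_-<x<x_+-\varepsilon}\big[L_h(x+\varepsilon)-L_h(x)\big].$$

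The bracket is the logarithm of a cross-ratio of $h(x_-),h(x),h(x+\varepsilon),h(x_+)$. It is positive and continuous, and it tends to infinity at both ends of its domain. Hence the minimum is attained and positive.

Finally, put

$$\Psi(\sigma)=Bm+Bm^2\log(1+1/\sigma).$$

This function is decreasing, and Bernoulli's inequality gives $\Psi(\sigma/c)\le c\,\Psi(\sigma)$ for $c\ge1$. So it is enough to know $\sigma$ up to a constant factor.

## IV. Convergence Analysis

Our only hypothesis on the network is the connectivity condition of [1].

**Assumption 1.** For every $k\ge0$, the graph with edge set $E_{kB}\cup\dots\cup E_{(k+1)B-1}$ is connected.

The *consensus time* $T_h(\varepsilon)$ is the least $T$ such that $\operatorname{osc}x(T)\le\varepsilon$ for every such network and every $x(0)\in I^m$.

A *block matrix* is a product of $B$ Metropolis matrices whose graphs have a connected union. The transpose of a block matrix is again a block matrix.

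For a positive vector $u$ and a Metropolis matrix $P$, define the *flux* through the logarithmic level $a\in\mathbb R$ by

$$D(a)=\sum_i\big(1-u_ie^{-a}\big)_+-\sum_i\big(1-(Pu)_ie^{-a}\big)_+ .$$

We use three claims, whose proofs are deferred to the Appendix.

**Claim 1 (Flux Identity).** *The function $D$ is nonnegative, continuous and compactly supported. For every $\varphi\in C^2(\mathbb R)$,*

$$\sum_i\varphi(\log u_i)-\sum_i\varphi(\log(Pu)_i)=\int(\varphi''-\varphi')(a)\,D(a)\,da .$$

**Claim 2 (Flux Across an Edge).** *Let $\{i,j\}$ be an edge with $\log u_i<b<\log u_j$. Suppose that $|\log u_k-b|\ge g$ for all $k$, where $0<g\le1$. Then*

$$D(b)\ge\min\{g/4,\ P_{ij}(\log u_j-b)\}.$$

For lower bounds we use the *slow path*. This network is the path $1,2,\dots,m$ in the last round of each block, and has no edges in the other rounds. Its first $T$ weight matrices multiply to $Q^{\lfloor T/B\rfloor}$, where $Q$ is the Metropolis matrix of the path.

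**Claim 3 (Slow Path).** *Let $\sigma>0$, $0\le T<\Psi(\sigma)/108$ and $n=\lfloor T/B\rfloor$. There is $f\in[-1,1]^m$ with $f_{m+1-k}=-f_k$ for all $k$ such that*

$$\tau:=(Q^nf)_1=-(Q^nf)_m>\tanh(\sigma/2).$$

The next lemma is the core of the analysis. An edge can have weight as small as $1/m$, but only if one of its endpoints has many neighbors. Either those neighbors hold similar values, so that many devices crowd near one level, or some of them are far away and create flux on a larger scale. A maximal inequality handles all scales at once.

**Lemma 1.** *Let $M$ be a block matrix, let $u$ be a positive vector, and put $H=\operatorname{osc}\log u$. Then*

$$\Delta:=\sum_i\log(Mu)_i-\sum_i\log u_i\ \ge\ \frac{\min\{H,48m\}^2}{10^6\,m}.$$

*Proof.* Write $M=P(B-1)\cdots P(0)$. Set $u(0)=u$, $u(t+1)=P(t)u(t)$ and $\ell_i(t)=\log u_i(t)$. Let $D_t$ be the flux in round $t$, and let $F=\sum_{t<B}D_t$. Claim 1 with $\varphi(a)=a$ gives $\int F=\Delta$.

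We may assume $H>0$. Fix $0<\beta\le1$. For a level $a$, let $c_t(r)$ be the number of devices with $|\ell_i(t)-a|\le r$. Call $a$ *quiet* if

$$c_0(r)\le\frac r{4\beta}\quad\text{and}\quad\int_{a-r}^{a+r}F\le\frac{\beta r}{1000}\qquad\text{for all }r>0.\tag{3}$$

The Hardy–Littlewood maximal inequality [15, Theorem 7.4] states that, for a finite measure $\mu$ on $\mathbb R$, the set of $a$ with $\mu([a-r,a+r])>\lambda r$ for some $r>0$ has length at most $6\mu(\mathbb R)/\lambda$. The levels that are not quiet therefore have total length at most $24\beta m+6000\Delta/\beta$.

We show that no level strictly between $\min_i\ell_i(0)$ and $\max_i\ell_i(0)$ is quiet. Suppose that such a level $a$ is quiet.

*Step 1: few devices come near $a$ during the block.* Choose a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and satisfies $|\chi'|\le2$ and $|\chi''|\le6$. The polynomial $6s^5-15s^4+10s^3$ on $[0,1]$ provides suitable transitions.

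Apply Claim 1 with $\varphi(b)=\chi((b-a)/r)$ and sum over the rounds before $t$. For $t\le B$ and $r\ge\beta$,

$$c_t(r)\le c_0(2r)+\Big(\frac6{r^2}+\frac2r\Big)\int_{a-2r}^{a+2r}F
\le\frac r{2\beta}+\frac{16}{1000}<\frac r\beta .$$

In particular $c_t(\beta)=0$. Hence

$$c_t(r)\le r/\beta\qquad\text{for all }r>0\text{ and }t\le B.\tag{4}$$

*Step 2: some edge is heavy relative to its length.* In some round $t<B$, an edge of $E_t$ joins a device below $a$ to a device above $a$. Otherwise every device would average only values from its own side. The nonempty proper set $\{i:\ell_i(t)<a\}$ would then stay fixed with no edge leaving it, contradicting connectivity of the union.

Fix this round and write $\ell_k=\ell_k(t)$ and $\rho_k=|\ell_k-a|$. The *radius* of an edge $\{i,j\}\in E_t$ is $\max\{\rho_i,\rho_j\}$. Call the edge *long* if $|\ell_i-\ell_j|$ is at least half its radius. An edge that crosses $a$ is long. Choose a long edge $\{i,j\}$ of largest radius $R$, with $\ell_i<\ell_j$.

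Every neighbor $k$ of $i$ or $j$ has $\rho_k\le2R$. Otherwise the edge to $k$ would have length at least $\rho_k-R>\rho_k/2$, so it would be long and have a larger radius. By (4), both $1+N_i(t)$ and $1+N_j(t)$ are at most $2R/\beta$. Therefore

$$P(t)_{ij}\ge\frac\beta{2R}.$$

*Step 3: this edge creates too much flux.* Consider the levels $b\in(\ell_i,\ell_i+R/4)$. Each satisfies $\ell_j-b\ge R/4$, and the value $\ell_k$ nearest to $b$ lies in $[\ell_i,\ell_j]\subseteq[a-R,a+R]$. By (4), those $b$ within $\beta/16$ of some $\ell_k$ have total length at most $(\beta/8)(R/\beta)=R/8$.

On the remaining set, of length at least $R/8$, Claim 2 gives $D_t(b)\ge\min\{\beta/64,\beta/8\}$. Hence $\int_{a-R}^{a+R}F\ge\beta R/512$, which contradicts (3).

We conclude that $H\le24\beta m+6000\Delta/\beta$. Taking $\beta=\min\{H,48m\}/(48m)$ gives $\Delta\ge\min\{H,48m\}^2/(576000\,m)$. ∎

**Theorem 1 (Harnack Inequality).** *Let $C_0=2\cdot10^8$. Under Assumption 1, let $\Phi=P(s+t-1)\cdots P(s)$, where $s\ge0$ and $t\ge C_0Bm$. Then, for all $i,j$,*

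$$\frac{e^{-\Lambda(t)}}m\le\Phi_{ij}\le\frac{e^{\Lambda(t)}}m,
\qquad\text{where}\quad
\Lambda(t)=\frac1{e^{t/(C_0Bm^2)}-1}\le\frac{C_0Bm^2}t .$$

*Proof.* For a nonnegative vector $u$ with mean $1$, define the nonnegative quantities

$$K(u)=-\frac1m\sum_i\log u_i,\qquad V(u)=\frac1m\sum_i(u_i-1)^2 .$$

Let $\alpha=1/(2\cdot10^6m^2)$, and let $M$ be a block matrix.

*Step 1: decay of $K$ and $V$.* Suppose that $K=K(u)\le5m$, and let $H=\operatorname{osc}\log u$. We have $K\le H$ because $\max_i u_i\ge1$, and $K\le H^2/8$ by Hoeffding's lemma. Also $K(K+1)\le30m^2$. Thus $K(K+1)\le2\min\{H,48m\}^2$, and Lemma 1 gives

$$K(Mu)\le K-\alpha K(K+1).$$

For $V=V(u)$ no restriction on $K$ is needed. Apply Lemma 1 to $\mathbf 1+\delta(u-\mathbf 1)$ and compare the terms of order $\delta^2$ as $\delta\to0$. This gives $V(Mu)\le V-4\alpha(\operatorname{osc}u)^2$. Since $V\le\max_iu_i-1\le\operatorname{osc}u$ and $V\le(\operatorname{osc}u)^2/4$, we obtain

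$$V(Mu)\le V-\alpha V(V+1).$$

If $y>0$ and $0<y'\le y-\alpha y(y+1)$, then $1+1/y'\ge(1+\alpha)(1+1/y)$. Consequently, after $n\ge1$ blocks, $V$ is at most

$$\omega_n:=\frac1{(1+\alpha)^n-1}\le\frac1{\alpha n}.$$

The same holds for $K$ if initially $K\le5m$.

*Step 2: getting started.* For a point mass $K$ is infinite, so we first regularize. Let $n_0=8\cdot10^6m$ and $\delta=e^{-2m}$. Let $W$ be a product of $n_0$ block matrices, and put $u=mWe_j$.

The vector $(1-\delta)me_j+\delta\mathbf 1$ has $K\le2m$. By Step 1, its image $\tilde u=(1-\delta)u+\delta\mathbf 1$ satisfies

$$\frac1m\sum_k(\tilde u_k-1-\log\tilde u_k)=K(\tilde u)\le\omega_{n_0}\le\frac m4 .$$

Every summand is nonnegative. If $u_k<\delta$, the $k$th summand is at least $2m-1-\log2\ge m$. So each column of $mW$ has at most $m/4$ entries below $\delta$. By transposition, the same is true of each row. For two such products $W'$ and $W$, it follows that

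$$m(W'W)_{ij}=\frac1m\sum_k(mW'_{ik})(mW_{kj})\ge\frac{\delta^2}2\ge e^{-5m}.$$

Thus each column of $mW'W$ has $K\le5m$. By Step 1, every column of a product of $2n_0+n$ block matrices, multiplied by $m$, has $K\le\omega_n$ and $V\le\omega_n$. Again the same is true of the rows.

*Step 3: joining two halves.* Split a product of $4n_0+2n$ block matrices in the middle. Each entry, multiplied by $m$, equals $\frac1m\sum_ku_kv_k$, where $u$ and $v$ have mean $1$ and satisfy the bounds just proved. The AM–GM and Cauchy–Schwarz inequalities give

$$e^{-2\omega_n}\le e^{-K(u)-K(v)}\le\frac1m\sum_ku_kv_k\le1+\sqrt{V(u)V(v)}\le e^{\omega_n}.$$

These entrywise bounds survive multiplication by doubly stochastic matrices on either side.

Take $n=\lceil t/(4B)\rceil$. The $t$ rounds contain at least $t/B-2\ge4n_0+2n$ complete blocks. With $y=t/(C_0Bm^2)$, we have $(1+\alpha)^n\ge e^{\alpha n/2}\ge e^{2y}$. Hence $2\omega_n\le2/(e^{2y}-1)\le\Lambda(t)$. ∎

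The exponent in the lower bound has the right order. On the slow path with $s=0$, inequality (5) of the Appendix shows that some entry of $\Phi$ is at most $\frac4m e^{-Bm^2/(18t)}$.

**Theorem 2 (Cross-Ratio Law).** *For all $m\ge3$ and $B\ge1$, every mirror map $h$, and every $0<\varepsilon<x_+-x_-$,*

$$\frac1{108}\,\Psi(\sigma_h(\varepsilon))\ \le\ T_h(\varepsilon)\ \le\ 5C_0\,\Psi(\sigma_h(\varepsilon)).$$

*Proof.* An increasing affine change of $h$ alters neither (2) nor $L_h$, so assume $h(I)=[0,1]$. Write $\sigma=\sigma_h(\varepsilon)$ and $\theta_i(t)=h(x_i(t))$. Then $\theta(t+1)=P(t)\theta(t)$ and $L_h(x_i)=\log\frac{\theta_i}{1-\theta_i}$.

*Upper bound.* Take $t=\lceil C_0\Psi(\sigma/4)\rceil\le5C_0\Psi(\sigma)$, so that $t\ge C_0Bm$ and $\Lambda(t)\le\sigma/4$. We may assume that the initial values are not all equal. The mean $\bar\theta$ of $\theta(0)$ then lies in $(0,1)$.

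Apply Theorem 1 to the nonnegative vectors $\theta(0)$ and $\mathbf 1-\theta(0)$. Both $\theta_i(t)/\bar\theta$ and $(1-\theta_i(t))/(1-\bar\theta)$ lie in $[e^{-\sigma/4},e^{\sigma/4}]$. Hence $L_h(x_i(t))-L_h(x_j(t))\le\sigma$ for all $i,j$. Since $L_h$ is strictly increasing, the definition of $\sigma$ forces $x_i(t)-x_j(t)\le\varepsilon$.

*Lower bound.* Let $T<\Psi(\sigma)/108$, and take $f$ and $\tau$ from Claim 3. Because $\tau>\tanh(\sigma/2)$, continuity provides interior points $x<y$ of $I$ with

$$y-x>\varepsilon\quad\text{and}\quad\tanh(s/2)\le\tau,\qquad\text{where }s=L_h(y)-L_h(x).$$

Put $a=h(x)$ and $b=h(y)$. The numbers $b/a$ and $(1-a)/(1-b)$ exceed $1$ and have product $e^s$, so each is at most $e^s$. It follows that $b-a\le\tau(a+b)$ and $b-a\le\tau(2-a-b)$. Therefore

$$\theta(0)=\frac{a+b}2\,\mathbf 1+\frac{b-a}{2\tau}\,f$$

lies in $[0,1]^m$. On the slow path it yields $\theta_1(T)=b$ and $\theta_m(T)=a$. So $\operatorname{osc}x(T)\ge y-x>\varepsilon$. ∎

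## V. Evaluations

### A. Setup

We compare aggregation functions analytically, through their worst-case consensus times. Throughout this section, $p\ge1$ is real and $0<\varepsilon\le1/2$. The baseline is the arithmetic mean, $p=1$.

### B. Results

**Vertical Comparison.** We first vary the exponent of the WPM.

**Corollary 1.** *Let $h(x)=x^p$. On $[0,1]$ we have $T_h(\varepsilon)\asymp\Psi(p\varepsilon)$. On $[-1,1]$ we have $T_h(\varepsilon)\asymp\Psi(\varepsilon^p)\asymp pBm^2\log(1/\varepsilon)$.*

*Proof.* On $[0,1]$, we compute $L_h'(x)=p/(x(1-x^p))$. This is at least $p$ everywhere. On $[1/4,3/4]$ it is at most $p/(x(1-x))\le6p$. Hence $p\varepsilon\le\sigma_h(\varepsilon)\le6p\varepsilon$.

On $[-1,1]$, we have $L_h(x)=2\operatorname{artanh}(x^p)$. Its derivative is even and increases with $|x|$, so the minimizing interval is centered at zero. Hence

$$\sigma_h(\varepsilon)=4\operatorname{artanh}\big((\varepsilon/2)^p\big)\in[\varepsilon^{2p},\,5\varepsilon^p].$$

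Both statements follow from Theorem 2 and the inequality $\Psi(\varepsilon^{2p})\le2\Psi(\varepsilon^p)$. ∎

The slowdown comes from cancellation between positive and negative values. To measure it, say that $x(0)\in[-1,1]^m$ has *margin* $\gamma>0$ if one of the $p$-norms of its positive and negative parts is at least $e^\gamma$ times the other.

**Corollary 2.** *Over initial vectors with margin $\gamma$, the worst-case consensus time of the WPM is*

$$\asymp\Psi\big(\operatorname{median}\{\varepsilon^p,\ p\gamma,\ p\varepsilon\}\big).$$

*Proof.* Let $s=p\gamma$ and $\theta_i=x_i^p$. Let $S_+$ and $S_-$ be the sums of the positive and negative parts of $\theta(0)$. Note that $\varepsilon^p\le p\varepsilon$.

For the upper bound, we may assume by symmetry that $S_+>0$ and $S_-\le e^{-s}S_+$. Take $t\ge C_0(\Psi(s/4)+\Psi(p\varepsilon/2))$ and put $\Lambda=\Lambda(t)$. Then

$$1+\frac1\Lambda\ge\Big(1+\frac4s\Big)\Big(1+\frac2{p\varepsilon}\Big),$$

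so $\Lambda\le s/4$ and $2\Lambda(1+4/s)\le p\varepsilon$. Theorem 1 gives

$$0<e^{-\Lambda}S_+-e^\Lambda S_-\le m\theta_i(t)\le e^\Lambda S_+-e^{-\Lambda}S_- .$$

The ratio of the upper bound to the lower bound increases with $S_-/S_+$. Using $\coth z\le1+1/z$, we get

$$\log\frac{\theta_i(t)}{\theta_j(t)}\le\log\frac{\sinh(s/2+\Lambda)}{\sinh(s/2-\Lambda)}\le2\Lambda\coth(s/4)\le p\varepsilon .$$

Hence $\operatorname{osc}x(t)\le1-e^{-\varepsilon}\le\varepsilon$. So the time is $O(\Psi(\min\{s,p\varepsilon\}))$. By Corollary 1 it is also $O(\Psi(\varepsilon^p))$, and the smaller of these two bounds is the one claimed.

For the lower bound, nonnegative vectors have every margin and require $\Omega(\Psi(p\varepsilon))$ rounds. Next, let $T<\Psi(\max\{s,3\varepsilon^p\})/108$ and $b=\tanh(s/2)$. Since $\tanh(3y/2)\ge y$ on $[0,1/2]$, Claim 3 provides $f$ with $\tau>\max\{b,\varepsilon^p\}$.

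Set $\theta(0)=(f+b\mathbf 1)/(1+b)$. Antisymmetry of $f$ gives

$$\sum_k(f_k+b)=mb,\qquad\sum_k|f_k+b|=\sum_k\max\{|f_k|,b\}\le m .$$

Thus $S_+-S_-\ge b(S_++S_-)$, which is the margin condition. On the slow path, $\theta_m(T)<0$ and $\theta_1(T)\ge\tau>\varepsilon^p$, so $\operatorname{osc}x(T)>\varepsilon$. The larger of the two lower bounds is the one claimed. ∎

**Horizontal Comparison.** We now compare all mirror maps on $[-1,1]$. Say that $h$ has *distortion at most $\kappa$* if the ratio of any two of its difference quotients is at most $\kappa$. This quantity measures how unevenly $h$ stretches its domain.

**Corollary 3.** *Let $\kappa>1$. The least consensus time among mirror maps on $[-1,1]$ with distortion at most $\kappa$ is $\asymp\Psi(\varepsilon\log(3\kappa))$. This order is attained by $h(x)=\tanh(qx)$ with $q=\frac12\log\kappa$.*

*Proof.* For any such map, $L_h(1/2)-L_h(-1/2)\le2\log(3\kappa)$. The interval $[-1/2,1/2]$ contains at least $1/(2\varepsilon)$ non-overlapping intervals of length $\varepsilon$. Hence $\sigma_h(\varepsilon)\le4\varepsilon\log(3\kappa)$.

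The map $\tanh(qx)$ has distortion at most $\cosh^2q\le\kappa$. For this map,

$$L_h(x)=\log\frac{\sinh(q(1+x))}{\sinh(q(1-x))},\qquad
L_h'(x)=q\coth(q(1+x))+q\coth(q(1-x)).$$

Since $\coth z\ge\max\{1,1/z\}$, we have $L_h'\ge\max\{2q,2\}$. Hence $\sigma_h(\varepsilon)\ge\frac12\varepsilon\log(3\kappa)$. Now apply Theorem 2. ∎

Taking $\kappa=e^{2p}$ gives the last row of the table in Section I.

**Scalability.** Fix $\varepsilon$ and $0\le a\le1$. With $p=m^a$, the WPM on nonnegative values agrees in $\Theta(Bm^{2-a})$ rounds, so every exponent between diffusion and flooding occurs. More generally, a family of mirror maps has consensus time $O(Bm)$ exactly when $\sigma_h(\varepsilon)=\Omega(m)$. By Corollary 3, this requires distortion exponential in $m$.

**Lessons and Limits.** Our results concern aggregation rounds in exact arithmetic, and they do not give a convergence rate for training. The common limit is $h^{-1}(\frac1m\sum_ih(x_i(0)))$, so faster agreement does not mean faster computation of the arithmetic average. We have not optimized $C_0$, and the upper bounds describe scaling rather than small networks. The consensus distances reported in the appendix of [1] grow with $p$ in the i.i.d. setting. This agrees in direction with the signed case of Corollary 1, but those runs include gradient steps, which our bounds do not cover.

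## VI. Conclusion

One cross-ratio determines, up to absolute constants, the worst-case consensus time of mirror-space aggregation over time-varying networks. At fixed tolerance, the intuition behind the WPM is correct for values of one sign, where the gain is of order $\min\{p,m\}$. For signed values, the same mechanism loses a factor of order $p$ in the worst case. A hyperbolic-tangent map removes this loss and is optimal for its distortion.

## VII. Appendix

### A. Proof of Claim 1 (Flux Identity)

Let $v=Pu$. Continuity of $D$ is clear, and Jensen's inequality with double stochasticity gives $D\ge0$. Both sums in the definition of $D$ vanish when $e^a\le\min_iu_i$. Both equal $m-e^{-a}\sum_iu_i$ when $e^a\ge\max_iu_i$. So $D$ has compact support.

Let $\psi(s)=\varphi(\log s)$ and $S=\max_iu_i$. For $0<y\le S$, Taylor's formula reads

$$\psi(y)=\psi(S)+\psi'(S)(y-S)+\int_0^S\psi''(s)(s-y)_+\,ds .$$

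Sum this over $y=u_i$ and subtract the sum over $y=v_i$. The affine terms cancel because $\sum_iu_i=\sum_iv_i$, leaving $\int_0^S\psi''(s)\,s\,D(\log s)\,ds$. Now use $\psi''(s)=(\varphi''-\varphi')(\log s)/s^2$ and substitute $s=e^a$. ∎

### B. Proof of Claim 2 (Flux Across an Edge)

Let $z_l=1-u_le^{-b}$, so that $|z_l|\ge1-e^{-g}\ge g/2$ for all $l$. Put $A=\{l:z_l>0\}$ and $A'=\{k:(Pz)_k>0\}$. Since the columns of $P$ sum to one,

$$D(b)=\sum_{k,l}P_{kl}\big(1_A(l)-1_{A'}(k)\big)z_l=\sum_{k,l}P_{kl}\,\big|1_A(l)-1_{A'}(k)\big|\,|z_l| .$$

If $A=A'$, the term $(k,l)=(i,j)$ equals $P_{ij}(u_je^{-b}-1)\ge P_{ij}(\log u_j-b)$, and we are done.

If $A\ne A'$, it suffices to show that

$$Z:=\sum_{k,l}P_{kl}\,\big|1_A(l)-1_{A'}(k)\big|\ge\frac12 .$$

Let $X=A\setminus A'$ and $Y=A'\setminus A$. Because $P$ is symmetric, $Z$ is symmetric in $A$ and $A'$. We may therefore assume $|X|\ge|Y|$, and then $|X|\ge1$.

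Take $k\in X$ and $l\notin Y$. If $l\in A$, the ordered pair $(k,l)$ contributes $P_{kl}$ to $Z$. Otherwise $l$ lies in neither $A$ nor $A'$, and the pair $(l,k)$ contributes $P_{lk}=P_{kl}$. All these pairs are distinct, so

$$Z\ge\sum_{k\in X}w_k,\qquad\text{where }w_k=\sum_{l\notin Y}P_{kl}.$$

For $k\in X$, inequality (1) gives $1-w_k\le|Y|P_{kk}\le|Y|w_k$. Hence $Z\ge|X|/(1+|Y|)\ge1/2$. ∎

### C. Proof of Claim 3 (Slow Path)

Since $m\ge3$, every edge of the path has weight $1/3$. The matrix $Q$ commutes with reversal of the path, so it preserves antisymmetry.

Let $S_n$ be a sum of $n$ independent steps, each uniform on $\{-1,0,1\}$. The Markov chain with matrix $Q$ started at device $1$ is obtained by folding $1+S_n$ at $1/2$ and $m+1/2$. Its position is at most $1+|S_n|$. Since $m/3\le(m-1)/2$, Hoeffding's inequality gives, for $n\ge1$,

$$\sum_{k\ge(m+1)/2}(Q^n)_{1k}\le\Pr\big[|S_n|\ge m/3\big]\le2e^{-m^2/(18n)}.\tag{5}$$

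If $n<m/3$, the left side is zero, and $f_k=\operatorname{sgn}(\frac{m+1}2-k)$ gives $\tau=1$. Otherwise the hypothesis forces $n<\frac{m^2}{54}\log(1+1/\sigma)$, and two cases remain.

If $\sigma\ge1$, then $m^2/(18n)>3\sigma$. By (5), the same $f$ gives

$$\tau>1-4e^{-3\sigma}>1-e^{-\sigma}\ge\tanh(\sigma/2).$$

If $\sigma<1$, take $f_k=\cos\frac{\pi(k-1/2)}m\big/\cos\frac\pi{2m}$. This vector lies in $[-1,1]^m$, is antisymmetric, and has $f_1=1$. It is an eigenvector of $Q$ with eigenvalue

$$\frac{1+2\cos(\pi/m)}3\ge1-\frac{\pi^2}{3m^2}\ge e^{-6/m^2}.$$

Hence $\tau\ge e^{-6n/m^2}>(1+1/\sigma)^{-1}\ge\sigma/2\ge\tanh(\sigma/2)$. ∎
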